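\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\Z}{\mathcal Z}
\newcommand{\Y}{\mathcal Y}
\newcommand{\B}{\mathcal B}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}

\title{Exact Capacity and Arrival-Oblivious Matching\\
for Expert Systems with Uncertain Task Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a platform assigns tasks to experts, each failed attempt changes what is known about a task. Tasks then fall into infinitely many classes, one for each posterior belief. For Poisson arrivals, exponential attempt times and known skills, Shah, Gulikers, Massouli\'e and Vojnovi\'c determined the sustainable throughputs up to the boundary. They assumed finitely many types, countably many priors, and an expert who can solve every type. Their policies are tuned to the load.

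We remove these three assumptions and prove that stability is possible if and only if the load $\rho$ is less than one. A single preemptive policy attains the whole region: minimize the expected time to finish the tasks now present, as if no more will come. This policy has no memory and no tuning parameter, and it uses no information about the arrival law, although it requires solving a dynamic program. If a lone task can be resolved in uniformly bounded mean time, its mean backlog is $O((1-\rho)^{-2})$, even when the arrival law changes adaptively subject to load at most $\rho$. Under the same boundedness condition, the optimal mean backlog for Poisson arrivals has order $\rho/(1-\rho)$. A fixed routing policy attains this order, and so, in the long run, does a policy that learns its routes from the arrivals.
\end{abstract}

\section{Introduction}

Question-and-answer forums, labour marketplaces and support desks pass tasks to a limited number of experts without knowing exactly what each task requires. An unsuccessful attempt consumes an expert's time, but it also reveals something about the task. A matching policy has to weigh both effects.

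Shah, Gulikers, Massouli\'e and Vojnovi\'c \cite{SGMV} modelled such a platform as a queueing network in which the class of a task is the posterior distribution of its type. Their main theorem can be stated in terms of a load $\rho$, defined by flow equations: the system can be stabilized if $\rho<1$, and cannot if $\rho>1$. The theorem assumes finitely many types, countably many priors, and one expert with a positive chance of solving every type. The authors conjecture that the last assumption can be dropped.

Their stabilizing policies apply backpressure after truncating or partitioning the set of beliefs. As they point out, the truncation or partition may depend on the arrival rate. This gives up a central property of backpressure in finite networks \cite{TE}, where one rule serves all feasible arrival rates. Two questions remain:
\begin{itemize}
\item Can one rule, which looks only at the tasks present, achieve every sustainable throughput when there are infinitely many classes?
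\item How fast must the backlog grow as the load approaches one?
\end{itemize}

We answer both. As in \cite{SGMV}, attempt times are exponential, and the skills and speeds of the $m$ experts are known. Arrivals are Poisson unless stated otherwise. Our results are the following.
\begin{itemize}
\item For arbitrary types, priors, skills and feedback, a stable policy exists if and only if $\rho<1$. This proves the conjecture and settles the boundary case (Theorem~\ref{thm:region}).
\item The preemptive policy that minimizes the expected makespan of the current tasks is stable for every arrival law with $\rho<1$. If a lone task can be resolved in uniformly bounded mean time, its mean backlog is $O((1-\rho)^{-2})$. This bound does not involve the number of types, and it allows time-varying arrivals (Theorem~\ref{thm:makespan}).
\item A non-preemptive routing policy has mean backlog at most $m\rho/(1-\rho)$, which is sharp over all systems. Under the boundedness condition above, every system requires backlog of order $\rho/(1-\rho)$ (Theorem~\ref{thm:delay}). A policy with memory comes arbitrarily close to the upper bound in the long run without knowing the arrival law (Theorem~\ref{thm:learn}).
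\item There is a two-expert system in which every fixed truncation of the kind used in \cite{SGMV} loses throughput (Proposition~\ref{prop:case}).
\end{itemize}
The second item is the main contribution. The routing bound in the third is an application of Kelly's product form \cite{Kelly}.

Section~\ref{sec:setting} sets up the model. Sections~\ref{sec:stability} and~\ref{sec:delay} state the results on stability and delay. Section~\ref{sec:case} treats the two-expert example, and Section~\ref{sec:feedback} covers richer feedback. Earlier work and open questions are discussed in Sections~\ref{sec:related} and~\ref{sec:conclusion}. All proofs are in Section~\ref{sec:proofs}.

\section{Problem Setting}\label{sec:setting}

There is a set $S$ of $m$ experts. Expert $s$ has a Poisson clock of rate $\mu_s>0$, and we put $M=\sum_s\mu_s$. When her clock rings, she completes an attempt on the task assigned to her, if there is one.

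In the \emph{basic model} of \cite{SGMV}, a task has a hidden type $c$ in a finite set $C$, and an attempt by $s$ resolves it with probability $p_{s,c}$. The posterior distribution $z$ of the type is called the \emph{mixed type} of the task. An attempt by $s$ fails with probability $\psi_s(z)$ and then changes the mixed type to $\phi_s(z)$, where
\[
\psi_s(z)=\sum_c z_c(1-p_{s,c}),\qquad
\phi_s(z)=\Big(\frac{z_c(1-p_{s,c})}{\psi_s(z)}\Big)_{c\in C}.
\]

We let mixed types range over any measurable space $\Z$, and describe expert $s$ by a substochastic kernel $K_s$ on $\Z$. An attempt by $s$ on a task of mixed type $z$ fails and moves the task into a set $A$ with probability $K_s(z,A)$. With probability $1-K_s(z,\Z)$ the task is resolved and leaves. The basic model is the case $K_s(z,\cdot)=\psi_s(z)\delta_{\phi_s(z)}$. For a kernel $K$ we write $Kf(z)=\int K(z,dz')f(z')$ and $\nu K(A)=\int\nu(dz)K(z,A)$.

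A \emph{configuration} is a finite list $x$ of mixed types. Its length is $|x|$, and $x+z$ is the list with $z$ appended. A \emph{policy} assigns each expert to a task or leaves her idle. It may use the past and private randomness, but not the future. As in \cite{SGMV}, assignments may be preempted, and several experts may work on the same task.

\subsection{Single Batch Scenario}

Suppose first that no tasks arrive. Let $F\ge0$ be a function of the configuration. For $1\le j\le|x|$, write $K_s^jF(x)$ for the expected value of $F$ after $s$ attempts the $j$th task of $x$. The index $j=0$ stands for idling, so $K_s^0F=F$. Define $\B F(\emptyset)=0$ and
\[
\B F(x)=\frac1M\Big(1+\sum_s\mu_s\min_{0\le j\le|x|}K_s^jF(x)\Big),
\qquad x\ne\emptyset .
\]
The iterates $L_k=\B^k0$ increase to a measurable function $L$ with values in $[0,\infty]$, which does not depend on the order of the list. Monotone convergence gives $L=\B L$. This is value iteration \cite{Strauch}, and $L(x)$ is the least expected \emph{makespan} of $x$, that is, the least expected time to resolve all its tasks.

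Write $T(z)$ for the value of $L$ at a lone task of mixed type $z$, and set
\[
T^*=\sup_z T(z),\qquad \kappa=MT^* .
\]
Some of our delay bounds assume $\kappa<\infty$; the stability results do not. In the basic model, assigning all experts to the lone task gives
\begin{equation}\label{eq:kappa}
\kappa\le \frac{M}{\min_c\sum_s\mu_sp_{s,c}} .
\end{equation}
So $\kappa$ is finite there whenever each type can be solved by some expert.

\subsection{Online Task Arrivals}

Tasks now arrive as a Poisson process of rate $\lambda>0$, with i.i.d.\ mixed types drawn from an arbitrary law $\pi$ on $\Z$. We call $\alpha=\lambda\pi$ the \emph{arrival measure}. The arrivals, the clocks, the randomness in the attempts and the initial condition are independent. Let $X(t)$ be the configuration at time $t$, and let $N(t)=|X(t)|$ be the \emph{backlog}.

A \emph{stationary regime} of a policy is an initial condition under which the law of $X(t)$, up to ordering, does not depend on $t$. Following \cite{SGMV}, a policy is \emph{stable} if it has a stationary regime. We measure delay by the mean backlog, which Little's law relates to the mean sojourn time.

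A \emph{flow} for a finite measure $\alpha$ is a family $(\nu_s)_{s\in S}$ of finite measures on $\Z$ such that
\begin{equation}\label{eq:flow}
\alpha+\sum_s\nu_sK_s=\sum_s\nu_s .
\end{equation}
Here $\nu_s(A)$ represents the rate at which $s$ attempts tasks in $A$. The \emph{load} is
\[
\rho=\rho(\alpha)=\inf_{\text{flows}}\ \max_s\frac{\nu_s(\Z)}{\mu_s},
\]
with $\rho=\infty$ if there is no flow. For fixed $\pi$ the load is proportional to $\lambda$. Taking total masses in \eqref{eq:flow} gives
\begin{equation}\label{eq:mass}
\alpha(\Z)\le M\rho(\alpha).
\end{equation}
In the basic model with countable $\Z$, the inequality $\rho<1$ is exactly the sufficient flow condition of \cite[Theorem~1]{SGMV}.

A \emph{routing rule} is a measurable map $z\mapsto(r_s(z))_{s\in S}$ into probability vectors on $S$. It sends a task of mixed type $z$ to expert $s$ with probability $r_s(z)$. With it we associate
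\[
R(z,\cdot)=\sum_s r_s(z)K_s(z,\cdot),\qquad
\nu^r_s(dz)=r_s(z)\sum_{i\ge0}\alpha R^i(dz).
\]
If the measures $\nu_s^r$ are finite, they form a flow for $\alpha$.

\section{Optimal Stability}\label{sec:stability}

We first identify the stability region, and express the load through $m$ prices. Let
\[
Q=\Big\{q\in(0,\infty)^S:\ \sum_s\mu_sq_s=1\Big\}.
\]
For $q\in Q$, let $V_q(z)$ be the least expected cost of resolving a lone task when an attempt by $s$ costs $q_s$. Formally, $V_q$ is the increasing limit of the iteration $V\mapsto\min_s(q_s+K_sV)$ started at $0$.

\begin{theorem}\label{thm:region}
For any measurable space $\Z$, any substochastic kernels $K_s$ and any arrival measure $\alpha=\lambda\pi$, a stable policy exists if and only if $\rho<1$. Moreover,
\begin{equation}\label{eq:dual}
\rho=\sup_{q\in Q}\int V_q\,d\alpha .
\end{equation}
\end{theorem}

The policy that proves sufficiency is built from the batch problem alone. For $x\neq\emptyset$ with $L(x)<\infty$, define the weights
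\[
w_{s,j}(x)=L(x)-K_s^jL(x),\qquad
w_s(x)=\max_{0\le j\le|x|}w_{s,j}(x)\ge0 .
\]
The equation $L=\B L$ then reads
\begin{equation}\label{eq:bellman}
\sum_s\mu_sw_s(x)=1 .
\end{equation}

\begin{definition}[Makespan policy]
In configuration $x$, expert $s$ takes the action $j_s(x)$, defined as the smallest $j\in\{0,\dots,|x|\}$ that maximizes $w_{s,j}(x)$. If $x=\emptyset$ or $L(x)=\infty$, all experts idle.
\end{definition}

This policy depends on the kernels and the rates $\mu_s$, but not on $\lambda$ or $\pi$.

\begin{theorem}\label{thm:makespan}
\begin{enumerate}
\item[(a)] The Makespan policy is stable for every arrival measure with $\rho<1$. Its busy periods have finite mean, and it empties the system in finite mean time from every $x$ with $L(x)<\infty$.
\item[(b)] Suppose that $\kappa<\infty$. Let the arrivals be any marked point process whose predictable intensity measure $\alpha_t$ satisfies $\rho(\alpha_t)\le\rho<1$ at all times. Under the Makespan policy, started from the empty configuration,
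\[
\frac1t\int_0^t\E N(u)\,du\le\frac{3m^2\kappa^3}{(1-\rho)^2}
\qquad\text{for all }t>0 .
\]
\end{enumerate}
\end{theorem}

In part (b), an adversary who observes the system may choose $\alpha_t$. Poisson arrivals are the case $\alpha_t=\alpha$.

We use $L$ itself as the Lyapunov function. By \eqref{eq:bellman}, the experts reduce $L$ at rate one. It remains to show that arrivals increase $L$ at a rate not much above $\rho$. If the weights $w_s(x+z)$ did not depend on the new task $z$, they would act as prices, and \eqref{eq:flow} would bound this rate by $\rho$. They do depend on $z$, and we have no smoothness estimate for $L$.

The key observation is that the marginal makespan $L(x+z)-L(x)$ is a bounded submartingale while $x$ is being cleared. Its increments also control how much $z$ changes the weights. Clearing $x$ takes at least $|x|$ steps, so these increments are of order $|x|^{-1/2}$ on average. This argument never groups or counts mixed types, which is why it needs no truncation.

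\section{Optimal Delay}\label{sec:delay}

When $\pi$ is known, a simpler policy gives a better bound.

\begin{definition}[Routing($r$) policy]
Each expert serves her own first-come first-served queue. On arrival, and after each failed attempt, a task whose current mixed type is $z$ joins the end of the queue of $s$ with probability $r_s(z)$.
\end{definition}

This policy is non-preemptive and never gives a task to two experts at once. It also differs from the static policies discussed in \cite[Section~3]{SGMV}, which divide each expert's capacity among the mixed types.

\begin{theorem}\label{thm:delay}
Let the arrivals be Poisson with $\rho<1$.
\begin{enumerate}
\item[(a)] If $\rho_s:=\nu^r_s(\Z)/\mu_s<1$ for all $s$, then Routing($r$) is stable. Started empty, its time-average backlog converges almost surely to its stationary mean $\sum_s\rho_s/(1-\rho_s)$. There is a rule $r$, depending on $\pi$ but not on $\lambda$, for which this mean is at most $m\rho/(1-\rho)$.
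\item[(b)] If $\kappa<\infty$, every stationary regime of every policy satisfies
\[
\E N\ge\frac{\rho}{2\kappa(1-\rho)} .
\]
\item[(c)] For each $m$ and each $\rho\in(0,1)$, there is an instance of the basic model in which every stationary regime satisfies $\E N\ge m\rho/(1-\rho)$.
\end{enumerate}
\end{theorem}

Memory can replace knowledge of $\pi$. Let $r^q$ be the rule that sends $z$ to the first expert minimizing $q_s+K_sV_q(z)$. Fix a countable dense set $Q_0\subset Q$. A \emph{plan} is a finitely supported distribution on $Q_0$ with rational weights. To run a plan, draw a label $q$ from it for each arriving task, and route that task by $r^q$ until it is resolved. This is a Routing policy on $\Z\times Q_0$.

A \emph{candidate} consists of a plan and a price vector $q'\in Q_0$. Let $u_s(z)$ be the expected number of attempts by $s$, under the plan, on a task that arrives with mixed type $z$. Put
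\[
a=\max_s\frac1{\mu_s}\int u_s\,d\alpha,\qquad b=\int V_{q'}\,d\alpha .
\]
Thus $a$ is the largest utilization under the plan, and $b$ is a lower bound on $\rho$. Let $\hat a_t$ and $\hat b_t$ be the same quantities with $\alpha$ replaced by $t^{-1}\sum_i\delta_{z_i}$, where the $z_i$ are the initial mixed types of the arrivals up to time $t$.

\begin{definition}[Learning($\eta$) policy]
Fix $\eta>0$ and let $\Phi(b)=(1+\eta)b/(1+\eta b)$. List the candidates so that each occurs infinitely often, and begin by running the plan of the first. At each arrival, move to the next candidate unless the current one satisfies $\hat a_t\le\Phi(\hat b_t)$. After a move, run the Makespan policy until the system is empty, and then run the plan of the current candidate.
\end{definition}

\begin{theorem}\label{thm:learn}
For every Poisson arrival law with $\rho<1$, the Learning($\eta$) policy, started empty, satisfies
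\[
\lim_{t\to\infty}\frac1t\int_0^tN(u)\,du\le(1+\eta)\frac{m\rho}{1-\rho}
\qquad\text{almost surely}.
\]
\end{theorem}

This is a long-run guarantee for a fixed arrival law. We do not bound the duration of the learning phase.

\section{Asymmetric Systems: A Case Study}\label{sec:case}

The Backpressure($\Y$) policy of \cite[Definition~1]{SGMV} uses a finite set $\Y$ of mixed types. A task whose mixed type falls outside $\Y$ joins a common pool. At each time, either no expert serves the pool, or every expert serves a uniformly chosen member of it. We show that the dependence of $\Y$ on the load cannot be removed.

Take the skills of the Asymmetric($1/4$) system of \cite{SGMV}. There are two types and two experts of unit rate, with
\[
p_{s_1,c_1}=p_{s_2,c_1}=1,\qquad p_{s_1,c_2}=\tfrac14,\qquad p_{s_2,c_2}=0 .
\]
Let $\pi$ be any discrete law with infinitely many atoms, all satisfying $0<z_{c_1}\le1/2$. This system meets the hypotheses of \cite[Theorems~1 and~2]{SGMV}.

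\begin{proposition}\label{prop:case}
In this system, for every finite $\Y$ there is $\rho_{\Y}<1$ such that Backpressure($\Y$) is not stable when $\rho>\rho_{\Y}$.
\end{proposition}

The loss arises because the pool lets the bottleneck expert $s_1$ attempt tasks that $s_2$ should screen first. By Theorem~\ref{thm:makespan}, the Makespan policy is stable in this system for all $\rho<1$.

\section{General Feedback Structure}\label{sec:feedback}

In \cite[Section~6]{SGMV}, a failed attempt also returns a signal $f$ from a countable set. Let $\xi_s(z,f)$ be the probability of failing with signal $f$, and let $\phi_s(z,f)$ be the resulting posterior. Our results cover this model through the kernels
\[
K_s(z,\cdot)=\sum_f\xi_s(z,f)\,\delta_{\phi_s(z,f)} .
\]
Types and signals may also take values in standard Borel spaces. Then $\Z$ is the space of probability measures on the types, and $K_s(z,\cdot)$ is the law of the posterior restricted to the event of failure. The bound \eqref{eq:kappa} remains valid with an infimum over types. If that infimum is zero, $\kappa$ may be infinite, but Theorems~\ref{thm:region}, \ref{thm:makespan}(a), \ref{thm:delay}(a) and~\ref{thm:learn} still apply.

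\section{Related Work}\label{sec:related}

Among studies of \emph{service systems with uncertain types}, the closest is \cite{SGMV}, to which the model and the flow equations are due. Bimpikis and Markakis \cite{BM} study hierarchies of junior and senior servers. Massouli\'e and Xu \cite{MX} give an inspection policy that does not know the prior, and whose resource requirement is asymptotically optimal as the permitted classification error vanishes. Negi and Yilmaz \cite{NY} obtain a price formula for capacity, and throughput-optimal online schedulers, for a forum with finitely many known topics.

In \emph{constrained queueing systems}, backpressure achieves the full region without knowing the arrival rates when there are finitely many classes \cite{TE}. Bhambay, Vasantam and Walton \cite{BVW} treat a controlled finite-state service process, again with finitely many job classes. Yao, Kowalik and Grosof \cite{YKG} study throughput optimality for a continuum of resource requirements, in a packing model where jobs do not change class.

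The link between \emph{evacuation times} and stability is known. Georgiadis, Paschos, Libman and Tassiulas \cite{GPLT} characterize stability regions by the growth of the minimal evacuation time, and attain them by serving the arrivals in successive batches. Fluid draining times and value functions are standard Lyapunov functions \cite{Meyn}. The residual offline optimum has also been used as a potential in online scheduling \cite{CIP}. The Makespan policy belongs to this family of ideas. It forms no batches, so its analysis needs the effect of a single arrival on the exact stochastic value function. To our knowledge, the resulting estimate (Lemma~\ref{lem:key}) and Theorem~\ref{thm:makespan} are new.

The remaining tools are classical. The \emph{product form} in Theorem~\ref{thm:delay}(a) is Kelly's \cite{Kelly}; we verify it directly because our classes need not be countable. Formula \eqref{eq:dual} is a form of Lagrangian duality for constrained Markov decision processes \cite{Altman}. Theorem~\ref{thm:delay}(b) uses the drift method for a squared workload, as in \cite{ES}.

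\section{Conclusion}\label{sec:conclusion}

With Poisson arrivals, exponential attempt times and known skills, a task-expert system can be stabilized exactly when its load is below one. The Makespan policy does so at every such load without knowing the arrival law. When $\kappa<\infty$, the optimal mean backlog has order $\rho/(1-\rho)$.

Two questions remain open. We do not know whether the Makespan policy, or any other memoryless policy that ignores the arrival law, always attains this order; our bound has exponent two. Also, the Makespan policy requires a dynamic program over configurations, and we make no claim that it can be computed efficiently. A tractable rule with the same guarantees would be valuable.

\section{Proofs}\label{sec:proofs}

\subsection{Preliminary Lemmas}

\begin{lemma}\label{lem:L}
For all $x$ and $z$, we have $L(x)\ge|x|/M$ and $L(x)\le L(x+z)\le L(x)+T(z)$.
\end{lemma}

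\begin{proof}
We use induction on $k$ and then let $k\to\infty$. A ring removes at most one task, so $L_k(x)\ge\min(k,|x|)/M$. Comparing an attempt on $z$ with idling, and every other action with itself, gives $L_k(x)\le L_k(x+z)$. Finally, $L_k(x+z)\le L(x)+T(z)$ is clear for $x=\emptyset$. For $x\ne\emptyset$, the induction step follows by restricting the minima in $\B$ to $j\le|x|$ and using $L=\B L$.
\end{proof}

For a routing rule $r$, put $T_r=\sum_{i\ge0}R^i\big(\sum_sr_s/\mu_s\big)$. This is the mean time to resolve a lone task routed by $r$. It satisfies
\begin{equation}\label{eq:Tr}
T_r=\sum_sr_s\Big(\frac1{\mu_s}+K_sT_r\Big),\qquad
\int T_r\,d\alpha=\sum_s\frac{\nu_s^r(\Z)}{\mu_s}.
\end{equation}

\begin{lemma}\label{lem:flow}
Let $\alpha$ be a finite measure on $\Z$.
\begin{enumerate}
\item[(i)] Suppose that finite measures $\nu_s$ satisfy $\alpha+\sum_s\nu_sK_s\le\nu:=\sum_s\nu_s$. Let $r$ be a routing rule with $r_s=d\nu_s/d\nu$. Then $(\nu^r_s)$ is a flow for $\alpha$, and $\nu_s^r\le\nu_s$.
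\item[(ii)] If $\rho(\alpha)<\infty$, some routing rule has $\nu^r_s(\Z)\le\rho(\alpha)\mu_s$ for all $s$.
\item[(iii)] We have $T\le T_r$ for every $r$, and $\rho(\alpha)\le\int T\,d\alpha\le m\rho(\alpha)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The hypothesis says that $\alpha+\nu R\le\nu$. By induction, $\sum_{i<k}\alpha R^i\le\nu$ for all $k$. Multiply by $r_s$ and let $k\to\infty$.

(ii) By (i), there are rules $r^k$, with kernels $R_k$, such that $\max_s\nu_s^{r^k}(\Z)/\mu_s\to\rho(\alpha)$. The measures $\zeta^k_{i,s}=r_s^k\cdot\alpha R_k^i$ are bounded above by the finite measure $\beta_i=\alpha(\sum_sK_s)^i$. Along a diagonal subsequence, their densities converge weakly in $L^2(\beta_i)$ for every $i$ and $s$. Call the limiting measures $\zeta_{i,s}$. Integrals of bounded measurable functions converge, so the identities
\[
\sum_s\zeta_{0,s}=\alpha,\qquad \sum_s\zeta_{i+1,s}=\sum_s\zeta_{i,s}K_s
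\]
pass to the limit. By Fatou's lemma, $\nu_s=\sum_i\zeta_{i,s}$ has mass at most $\rho(\alpha)\mu_s$. These measures form a flow, and (i) applies.

(iii) By \eqref{eq:Tr}, at each $z$ some $s$ satisfies $\mu_sT_r\ge1+\mu_sK_sT_r$. Add $\mu_{s'}T_r$ to both sides for every $s'\neq s$. This gives $T_r\ge\B T_r$ on one-task configurations, with $T_r(\emptyset)=0$. Hence $T_r\ge L_k$ on these configurations for all $k$, so $T_r\ge T$. The upper bound on $\int T\,d\alpha$ now follows from (ii) and \eqref{eq:Tr}.

For the lower bound, assume $\int T\,d\alpha<\infty$, and run the Makespan policy on a lone task $z$ with $T(z)<\infty$. By \eqref{eq:bellman}, each ring before resolution lowers $L$ by $1/M$ in conditional mean. The expected number of rings is therefore at most $MT(z)$, and the expected number of attempts by $s$ is at most $\mu_sT(z)$. Let $\nu_s(A)$ be the expected number of attempts by $s$ at mixed types in $A$, integrated over $\alpha(dz)$. Every visit to a mixed type begins with the start or with a failure, and it ends with one attempt. So $(\nu_s)$ is a flow with $\nu_s(\Z)\le\mu_s\int T\,d\alpha$.
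\end{proof}

\begin{lemma}\label{lem:zero}
If finite random variables $U,U'\ge0$ have the same law and $U-U'$ is integrable, then $\E(U-U')=0$.
\end{lemma}

\begin{proof}
The variable $\min(U,k)-\min(U',k)$ has mean zero and is dominated by $|U-U'|$. Let $k\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:makespan}}

Suppose that $\rho=\rho(\alpha)<\infty$. Take the rule $r$ of Lemma~\ref{lem:flow}(ii), write $\nu_s=\nu_s^r$, and put $\omega=\sum_s\nu_s/\mu_s$. Then $\omega(\Z)\le m\rho$. For $x$ with $L(x)<\infty$, arrivals increase $L$ at the mean rate
\[
G(x)=\int\big(L(x+z)-L(x)\big)\,\alpha(dz).
\]
Lemmas~\ref{lem:L} and~\ref{lem:flow}(iii) give $0\le G\le m\rho$. Let $Y_i$ be the configuration after $i$ rings under the Makespan policy \emph{without arrivals}, starting from $Y_0=x$. The following estimate is proved in Section~\ref{sec:key}.

\begin{lemma}\label{lem:key}
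For every $x$ with $L(x)<\infty$ and every integer $n\ge1$,
\[
G(x)\le\rho+\int\min\Big\{1,\frac{MT(z)}{\sqrt n}\Big\}\,\omega(dz)
+m\rho\,\PP_x(Y_{n-1}=\emptyset).
\]
\end{lemma}

Under the Makespan policy $L$ stays finite almost surely, because $K_s^{j_s(x)}L(x)\le L(x)$ and arriving tasks have $T<\infty$. In both parts below we put $\epsilon=1-\rho$.

\paragraph{Part (a).}
As Step~2 of Section~\ref{sec:key} shows, $T<\infty$ holds $\omega$-almost everywhere. By dominated convergence we can fix $n$ such that the integral in Lemma~\ref{lem:key} is at most $\epsilon/2$.

Let $X_i$ be the configuration after $i$ events, where an event is an arrival or a ring. Events occur at the constant rate $\Lambda=\lambda+M$. Let $\sigma=\min\{i:X_i=\emptyset\}$. By considering the case in which the first $n$ events are all rings, we get
\[
\PP_x(\sigma\le n)\ge(M/\Lambda)^n\,\PP_x(Y_{n-1}=\emptyset).
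\]
For $x\ne\emptyset$ with $L(x)<\infty$, equation \eqref{eq:bellman} and Lemma~\ref{lem:key} now give
\[
\Lambda\big(\E_xL(X_1)-L(x)\big)=G(x)-1
\le-\frac\epsilon2+m(\Lambda/M)^n\,\PP_x(\sigma\le n).
\]
Apply this at $X_i$ for $i<\min(\sigma,k)$, sum, and take expectations. All terms are integrable because $G$ is bounded. The Markov property and $L\ge0$ yield
\[
\frac\epsilon2\,\E_x\min(\sigma,k)
\le\Lambda L(x)+m(\Lambda/M)^n\sum_{i\ge0}\PP_x(i<\sigma\le i+n).
\]
At most $n$ indices $i$ satisfy $i<\sigma\le i+n$, so the last sum is at most $n$. Letting $k\to\infty$,
\[
\E_x\sigma\le\frac2\epsilon\Big(\Lambda L(x)+mn(\Lambda/M)^n\Big)<\infty .
\]
A busy period starts with one task drawn from $\pi$, and $\int T\,d\pi\le m\rho/\lambda$. Hence the return time to $\emptyset$ has finite mean. The normalized occupation measure of one return cycle is invariant for $(X_i)$. Since events occur at a constant rate, it is also invariant for $X(t)$.

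\paragraph{Part (b).}
For $x\ne\emptyset$, apply Lemma~\ref{lem:key} to $\alpha_t$ with $n=|x|$. A ring removes at most one task, so $Y_{n-1}\ne\emptyset$. The function $G_t$ associated with $\alpha_t$ therefore satisfies
\[
G_t(x)\le\rho+\frac{m\kappa}{\sqrt{|x|}} .
\]
Put $\ell=L/T^*$. By Lemma~\ref{lem:L}, we have $\kappa\ge1$ and $\ell(x)\le|x|\le\kappa\ell(x)$. The same lemma shows that adding, removing or changing one task alters $\ell$ by at most one. By \eqref{eq:mass}, events occur at rate at most $2M$. Hence the drift $D_t(x)$ of $\ell^2$ obeys
\begin{align*}
\frac{T^*}2D_t(x)
&\le\ell(x)\big(G_t(x)-1\big)+\kappa\\
&\le-\epsilon\ell(x)+m\kappa\sqrt{\ell(x)}+\kappa
\le-\frac\epsilon2\ell(x)+\frac{m^2\kappa^2}{2\epsilon}+\kappa .
\end{align*}
This also holds at $x=\emptyset$, where $\ell=0$. The backlog at time $t$ is stochastically bounded by a Poisson variable, so we may integrate the drift and take expectations. Since $\ell(X(0))=0$,
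\[
\frac1t\int_0^t\E\,\ell(X(u))\,du
\le\frac{m^2\kappa^2}{\epsilon^2}+\frac{2\kappa}\epsilon
\le\frac{3m^2\kappa^2}{\epsilon^2}.
\]
Multiplying by $\kappa$ completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:key}}\label{sec:key}

All configurations in this proof have finite $L$. For $z$ with $T(z)<\infty$, define
\[
h_z(x)=L(x+z)-L(x)\in[0,T(z)],
\]
\[
d_{s,z}(x)=K_s^{j_s(x)}h_z(x)-h_z(x),\qquad
e_z(x)=\sum_s\mu_s|d_{s,z}(x)| .
\]
Thus $d_{s,z}(x)$ is the mean change of $h_z$ when $s$ takes the action that is optimal for $x$. It vanishes at $x=\emptyset$.

\paragraph{Step 1: the effect of one task on the weights.}
Let $x\neq\emptyset$. The action $j_s(x)$ is still available in configuration $x+z$. Since $L(\cdot+z)=L+h_z$, its weight there is $w_s(x)-d_{s,z}(x)$. Hence
\begin{equation}\label{eq:compare}
w_s(x+z)\ge w_s(x)-d_{s,z}(x).
\end{equation}
Multiply by $\mu_s$, sum over $s$, and use \eqref{eq:bellman} at both $x$ and $x+z$. This gives
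\begin{equation}\label{eq:sub}
\sum_s\mu_sd_{s,z}(x)\ge0 .
\end{equation}
Using \eqref{eq:compare} for all experts except $s$ gives instead
\[
\mu_sw_s(x+z)=1-\sum_{s'\ne s}\mu_{s'}w_{s'}(x+z)
\le\mu_sw_s(x)+\sum_{s'\ne s}\mu_{s'}d_{s',z}(x).
\]
We also have $\mu_sw_s(x+z)\le1$ and $w_s(x)\ge0$. Therefore
\begin{equation}\label{eq:weights}
\mu_sw_s(x+z)\le\mu_sw_s(x)+\min\{1,e_z(x)\}.
\end{equation}

\paragraph{Step 2: integration along the flow.}
By Lemma~\ref{lem:flow}(iii),
\begin{equation}\label{eq:tail}
\int T\,d(\alpha R^k)\le\sum_{i\ge k}\int\sum_s\frac{r_s}{\mu_s}\,d(\alpha R^i).
\end{equation}
The right side is the tail of a convergent series with sum $\omega(\Z)$. So it is finite and tends to zero as $k\to\infty$. In particular, $T<\infty$ holds $\omega$-almost everywhere.

Fix $x\ne\emptyset$, and put $g(z)=L(x+z)-L(x)$ for all $z\in\Z$, so that $0\le g\le T$. When $T(z)<\infty$, assigning $s$ to the new task in $x+z$ has weight $g(z)-K_sg(z)$. Hence $g(z)\le K_sg(z)+w_s(x+z)$. Averaging with the probabilities $r_s(z)$ gives
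\[
g(z)\le Rg(z)+\sum_sr_s(z)w_s(x+z).
\]
Integrate against $\alpha R^i$ and sum over $i<k$. The terms in $g$ telescope, and the remainder $\int g\,d(\alpha R^k)$ tends to zero by \eqref{eq:tail}. Together with \eqref{eq:weights}, this yields
\[
G(x)\le\sum_s\int w_s(x+z)\,\nu_s(dz)
\le\sum_sw_s(x)\nu_s(\Z)+\int\min\{1,e_z(x)\}\,\omega(dz).
\]
The first term on the right is at most $\rho$, by \eqref{eq:bellman} and $\nu_s(\Z)\le\rho\mu_s$. Since $G(\emptyset)\le m\rho$, every $x$ satisfies
\begin{equation}\label{eq:onestep}
G(x)\le\rho+\int\min\{1,e_z(x)\}\,\omega(dz)+m\rho\,\ind{x=\emptyset}.
\end{equation}

\paragraph{Step 3: averaging along the clearing process.}
Fix $z$ with $T(z)<\infty$ and let $f_i=h_z(Y_i)$. Each ring belongs to $s$ with probability $\mu_s/M$. By \eqref{eq:sub}, $(f_i)$ is a submartingale with values in $[0,T(z)]$. Thus $\E[f_i(f_{i+1}-f_i)]\ge0$, and
\[
\sum_{i<n}\E\big[(f_{i+1}-f_i)^2\big]
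\le\sum_{i<n}\big(\E f_{i+1}^2-\E f_i^2\big)\le T(z)^2 .
\]
Also $e_z(Y_i)\le M\,\E\big[\,|f_{i+1}-f_i|\ \big|\ Y_i\big]$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:avg}
\frac1n\sum_{i<n}\E\,e_z(Y_i)\le\frac{MT(z)}{\sqrt n}.
\end{equation}

The process $(Y_i)$ does not depend on $z$. We may therefore integrate the submartingale inequality $h_z(x)\le\E h_z(Y_i)$ over $\alpha(dz)$, which gives $G(x)\le\E G(Y_i)$ for every $i$. Average this over $i<n$, and apply \eqref{eq:onestep} at each $Y_i$. The middle term is bounded using \eqref{eq:avg} and the concavity of $\min\{1,\cdot\}$. For the last term, use $\PP_x(Y_i=\emptyset)\le\PP_x(Y_{n-1}=\emptyset)$. This proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:region}}\label{sec:region}

Sufficiency of $\rho<1$ is Theorem~\ref{thm:makespan}(a). We prove necessity and then \eqref{eq:dual}.

\paragraph{A stationary regime gives a flow.}
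Consider a stationary regime of any policy. Let $H$ be the sum of $T(z)$ over those tasks of $X(0)$ that have $T(z)<\infty$. Then $H$ is finite, so we can fix $t>0$ with $\PP(H\le t/2)>0$.

Let $N_A(u)$ count the tasks whose mixed type is in $A$ at time $u$. Let $\nu_s(A)$ be the expected number of attempts that $s$ completes during $(0,t]$ on tasks in $A$, so that $\nu_s(\Z)\le\mu_st$. The difference $N_A(t)-N_A(0)$ is integrable, with mean
\[
t\alpha(A)+\sum_s\nu_sK_s(A)-\sum_s\nu_s(A).
\]
By Lemma~\ref{lem:zero} this mean is zero. Hence $(\nu_s)$ is a flow for $t\alpha$, and $\rho\le1$.

\paragraph{Removing tasks that circulate forever.}
Put $\nu=\sum_s\nu_s$, take a routing rule with $r_s=d\nu_s/d\nu$, and let $J=\{T_r=\infty\}$. Lemma~\ref{lem:flow}(i) and \eqref{eq:Tr} show that $\alpha(J)=0$, and that $R(z,J)=0$ for $z\notin J$. The flow equation on $J$ then reads $\nu(J)=\int_JR(z,J)\,\nu(dz)$. So $R(z,J)=1$ for $\nu$-almost every $z\in J$.

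It follows that almost surely no task enters or leaves $J$ during $(0,t]$. In the next step we omit the tasks in $J$ from both $N_A$ and $\nu_s$. The measures $\nu_s$ still form a flow for $t\alpha$, and every remaining task has $T\le T_r<\infty$.

\paragraph{The load is strictly below one.}
Let $\mathcal E$ be the event that $H\le t/2$ and no task arrives during $(0,t]$. Its probability $p$ is positive. Let $\nu_s^{\mathcal E}$ be the contribution of $\mathcal E$ to the expectation that defines $\nu_s$, and put $\beta(A)=\E[N_A(0);\mathcal E]$. The clocks and the randomness in the attempts are independent of $\mathcal E$. Therefore
\[
(\nu_s-\nu_s^{\mathcal E})(\Z)\le\mu_st(1-p),
\]
\[
\sum_s\nu_s^{\mathcal E}(A)-\sum_s\nu_s^{\mathcal E}K_s(A)
=\E[N_A(0)-N_A(t);\mathcal E]\le\beta(A).
\]
Moreover $\int T\,d\beta\le tp/2$, and $\beta$ is finite because $T\ge1/M$. By parts (ii) and (iii) of Lemma~\ref{lem:flow}, there is a flow $(\theta_s)$ for $\beta$ with $\theta_s(\Z)\le\mu_stp/2$. The measures $\nu_s'=\nu_s-\nu_s^{\mathcal E}+\theta_s$ then satisfy
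\[
t\alpha+\sum_s\nu'_sK_s\le\sum_s\nu'_s,\qquad
\nu'_s(\Z)\le\mu_st(1-p/2).
\]
Lemma~\ref{lem:flow}(i) gives $\rho\le1-p/2<1$.

\paragraph{The price formula.}
By monotone convergence, $V_q=\min_s(q_s+K_sV_q)$. The expected cost of a rule $r$ is $U_r=\sum_{i\ge0}R^i(\sum_sr_sq_s)$. It satisfies $U_r\ge\min_s(q_s+K_sU_r)$, so $U_r\ge V_q$ by induction along the iteration that defines $V_q$. For $r=r^q$, iterating the equation for $V_q$ gives $U_r\le V_q$. Hence
\begin{equation}\label{eq:weak}
\int V_q\,d\alpha=\sum_sq_s\nu_s^{r^q}(\Z)=\min_r\sum_sq_s\nu_s^r(\Z)\le\rho ,
\end{equation}
where the last step uses Lemma~\ref{lem:flow}(ii). If $\rho=\infty$, every rule has infinite total mass, and \eqref{eq:dual} follows.

Suppose that $\rho<\infty$. Let $\mathcal U\subset\mathbb R^S$ be the convex hull of the vectors $v^q=(\nu_s^{r^q}(\Z))_s$ for $q\in Q_0$, and put
\[
a^*=\inf_{v\in\mathcal U}\max_s v_s/\mu_s .
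\]
A convex combination of flows is a flow, so $a^*\ge\rho$. Separate $\mathcal U$ from the open convex set $\{v:v_s<a^*\mu_s\text{ for all }s\}$. This gives a vector $\bar q\ge0$ with $\sum_s\mu_s\bar q_s=1$ and $\bar q\cdot v\ge a^*$ on $\mathcal U$.

For $0<\delta<1$, the set $\{q\in Q:q_s>(1-\delta)\bar q_s\text{ for all }s\}$ is nonempty and open in $Q$. It therefore contains some $q\in Q_0$, and by \eqref{eq:weak},
\[
(1-\delta)a^*\le q\cdot v^q=\int V_q\,d\alpha\le\rho .
\]
Letting $\delta\to0$, we obtain
\begin{equation}\label{eq:strong}
a^*=\rho=\sup_{q\in Q_0}\int V_q\,d\alpha .
\end{equation}
Together with \eqref{eq:weak}, this proves \eqref{eq:dual}. \qed

\subsection{Proof of Theorem~\ref{thm:delay}}

\paragraph{Part (a).}
Write $\nu_s=\nu_s^r$, and let $y=(y_s)_s$ be the contents of the queues. Define the probability measure
\[
\Pi=\bigotimes_s\Pi_s,\qquad
\Pi_s=(1-\rho_s)\sum_{n\ge0}(\nu_s/\mu_s)^{\otimes n}.
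\]
The restriction of $\mu_s\Pi_s$ to nonempty queues factors in two ways. It equals $\nu_s\otimes\Pi_s$ when we separate the first task, and $\Pi_s\otimes\nu_s$ when we separate the last.

Let $y\oplus_sz$ denote $y$ with $z$ appended to queue $s$. For bounded measurable $F$, put $F_y(z)=\sum_sr_s(z)F(y\oplus_sz)$. By the first factorization, the rate-weighted mean under $\Pi$ of $F$ just after a transition is
\[
\int\Pi(dy)\Big[\int F_y\,d\alpha
+\sum_s\int\Big(K_sF_y(z)+\big(1-K_s(z,\Z)\big)F(y)\Big)\nu_s(dz)\Big].
\]
By \eqref{eq:flow} and then the second factorization, this equals
\[
\int\Pi(dy)\Big[\lambda F(y)+\sum_s\int F(y\oplus_sz)\,\nu_s(dz)\Big]
=\int\Pi(dy)\,F(y)\Big(\lambda+\sum_s\mu_s\ind{y_s\ne\emptyset}\Big).
\]
This is the global balance equation. The rates are bounded, so $\Pi$ is invariant.

By the tail estimate in \eqref{eq:tail}, which holds with $T_r$ in place of $T$, we have $T_r<\infty$ almost everywhere for each $\nu_s$. So the empty state is accessible from $\Pi$-almost every state, and it has positive mass. Kac's formula shows that its return time has finite mean and that $\Pi$ is the normalized occupation measure of a cycle. By the renewal reward theorem, the time-average backlog converges to its mean under $\Pi$, which is $\sum_s\rho_s/(1-\rho_s)$.

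Finally, apply Lemma~\ref{lem:flow}(ii) to $\pi$. Flows scale linearly in $\lambda$, so the resulting rule has $\rho_s\le\rho$ for every $\lambda$.

\paragraph{Part (b).}
We may assume that $\E N<\infty$. Fix $q\in Q$, put $b=\int V_q\,d\alpha\le\rho$, and let $W(x)$ be the sum of $V_q$ over the tasks of $x$. Applying \eqref{eq:weak} and Lemma~\ref{lem:flow}(iii) to $\delta_z$ gives $V_q\le T$. Hence $W(x)\le T^*|x|$.

Arrivals contribute $2bW+\int V_q^2\,d\alpha\ge2bW+b^2/\lambda$ to the drift of $W^2$. Expert $s$ contributes at least $-2\mu_sq_sW$, because $(W+\Delta)^2-W^2\ge2W\Delta$ and $K_sV_q-V_q\ge-q_s$. Under any policy, the total drift is thus at least $-2(1-b)W+b^2/\lambda$.

The jumps of $W$ and the event rates are bounded, and $\E W<\infty$. So the increment of $W^2$ over $[0,1]$ and its compensator are integrable. By Lemma~\ref{lem:zero} the increment has mean zero, which gives
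\[
T^*\,\E N\ge\E W\ge\frac{b^2}{2\lambda(1-b)} .
\]
Let $b$ tend to $\rho$ using \eqref{eq:dual}, and use $\lambda\le M\rho$ from \eqref{eq:mass}.

\paragraph{Part (c).}
Take $m$ equally likely types that are revealed on arrival, and $m$ experts of unit rate. The $i$th expert always resolves the $i$th type and never resolves another. Then $\rho=\lambda/m$. Under any policy, the number of tasks of each type dominates an initially empty $M/M/1$ queue of load $\rho$ driven by the same arrivals and clock. Its stationary mean is therefore at least $\rho/(1-\rho)$. \qed

\subsection{Proof of Theorem~\ref{thm:learn}}

By \eqref{eq:weak}, every candidate has $a<\infty$ and $b\le\rho$. There are countably many candidates. So almost surely $\hat a_t\to a$ and $\hat b_t\to b$ for all of them, by the strong law of large numbers.

The function $\Phi$ is continuous and increasing, and $\rho<\Phi(\rho)<1$. By \eqref{eq:strong}, there are candidates whose values $a$ and $b$ are both arbitrarily close to $\rho$. One of them has $a<\Phi(b)$, and it would pass every test after some finite time. It occurs infinitely often in the list, so the policy makes only finitely many moves. The final candidate passes all later tests, and therefore satisfies $a\le\Phi(b)\le\Phi(\rho)$.

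Fix $k\ge0$, and consider the modified policy that makes no moves after the $k$th. It agrees with Learning($\eta$) on the event that the latter makes exactly $k$ moves. A task routed by $r^q$ has $T\le T_{r^q}<\infty$ almost surely, and the Makespan policy keeps $L$ finite. Hence $L$ is finite at the time of the $k$th move. By Theorem~\ref{thm:makespan}(a), the modified system then empties, after which it runs one plan forever.

If the event has positive probability, that plan has $a\le\Phi(\rho)$. Theorem~\ref{thm:delay}(a) shows that on this event the time-average backlog converges almost surely, to a limit of at most
\[
\frac{m\Phi(\rho)}{1-\Phi(\rho)}=(1+\eta)\frac{m\rho}{1-\rho}.
\]
Taking the union over $k$ proves the theorem. \qed

\subsection{Proof of Proposition~\ref{prop:case}}

Let $\bar z=\int z_{c_2}\,d\pi\ge1/2$. Integrating the function $z\mapsto z_{c_2}$ in \eqref{eq:flow} shows that every flow satisfies
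\[
\int z_{c_2}\,d\nu_{s_1}=4\lambda\bar z .
\]
Hence $\rho\ge4\lambda\bar z$. Sending each task once to $s_2$, and then to $s_1$ until it is resolved, gives utilizations $\lambda$ and $4\lambda\bar z$. So $\rho=4\lambda\bar z$.

Suppose that Backpressure($\Y$) has a stationary regime. As in Section~\ref{sec:region}, its mean attempt rates form a flow for $\alpha$, with $\nu_{s_1}(\Z)\le1$. Every failure reveals the type $c_2$, so an atom $z$ of $\pi$ is attempted at total rate $\lambda\pi(\{z\})$. If $z\notin\Y$, its tasks are in the pool, where the two experts attempt them at equal rates. Therefore
\[
1\ge\int z_{c_2}\,d\nu_{s_1}+\int z_{c_1}\,d\nu_{s_1}
\ge\rho\Big(1+\frac1{8\bar z}\sum_{z\notin\Y}\pi(\{z\})\,z_{c_1}\Big).
\]
The sum is positive because $\Y$ is finite and $\pi$ has infinitely many atoms. Take $\rho_{\Y}$ to be the reciprocal of the factor in parentheses. \qed

\begin{thebibliography}{99}

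\bibitem{Altman}
E.~Altman.
\newblock {\em Constrained Markov Decision Processes}.
\newblock Chapman \& Hall/CRC, 1999.

\bibitem{BVW}
S.~Bhambay, T.~Vasantam, and N.~Walton.
\newblock Markov decision processing networks.
\newblock arXiv:2509.24541, 2025.

\bibitem{BM}
K.~Bimpikis and M.~G. Markakis.
\newblock Learning and hierarchies in service systems.
\newblock {\em Management Science}, 2019.

\bibitem{CIP}
Q.~Chen, S.~Im, and A.~Petety.
\newblock Online scheduling via gradient descent for weighted flow time minimization.
\newblock In {\em Proc.\ ACM-SIAM SODA}, 2025.

\bibitem{ES}
A.~Eryilmaz and R.~Srikant.
\newblock Asymptotically tight steady-state queue length bounds implied by drift conditions.
\newblock {\em Queueing Systems}, 72:311--359, 2012.

\bibitem{GPLT}
L.~Georgiadis, G.~S. Paschos, L.~Libman, and L.~Tassiulas.
\newblock Minimal evacuation times and stability.
\newblock {\em IEEE/ACM Transactions on Networking}, 2015. arXiv:1211.4660.

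\bibitem{Kelly}
F.~P. Kelly.
\newblock Networks of queues with customers of different types.
\newblock {\em Journal of Applied Probability}, 12:542--554, 1975.

\bibitem{MX}
L.~Massouli\'e and K.~Xu.
\newblock On the capacity of information processing systems.
\newblock In {\em Proc.\ COLT}, 2016. arXiv:1603.00544.

\bibitem{Meyn}
S.~Meyn.
\newblock {\em Control Techniques for Complex Networks}.
\newblock Cambridge University Press, 2007.

\bibitem{NY}
R.~Negi and M.~Yilmaz.
\newblock Optimal scheduling in a question-answering forum of knowledge workers.
\newblock arXiv:2606.19759, 2026.

\bibitem{SGMV}
V.~Shah, L.~Gulikers, L.~Massouli\'e, and M.~Vojnovi\'c.
\newblock Adaptive matching for expert systems with uncertain task types.
\newblock {\em Operations Research}, 68:1403--1424, 2020.
\newblock Statements and numbering are cited from arXiv:1703.00674.

\bibitem{Strauch}
R.~E. Strauch.
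\newblock Negative dynamic programming.
\newblock {\em Annals of Mathematical Statistics}, 37:871--890, 1966.

\bibitem{TE}
L.~Tassiulas and A.~Ephremides.
\newblock Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks.
\newblock {\em IEEE Transactions on Automatic Control}, 37:1936--1948, 1992.

\bibitem{YKG}
H.~Yao, W.~Kowalik, and I.~Grosof.
\newblock Throughput-optimal multiresource-job scheduling with continuous requirement distribution.
\newblock arXiv:2605.21715, 2026.

\end{thebibliography}

\end{document}
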